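\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}

\title{Fermat distances and asymptotic independence across exponents}
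\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean first-passage percolation a step costs its length to a power $\alpha>1$. We study the joint fluctuations of the passage times obtained by applying finitely many distinct, fixed exponents to the same sample. For a uniform sample of a flat torus of any dimension $d\ge2$, we prove that the costs of the cheapest non-contractible loops are asymptotically independent. We then consider the Fermat distance between two points, for a Poisson sample with a smooth positive density on the torus. For $d\ge4$ we prove asymptotic independence at unit resolution, conditionally on data near the two endpoints. Without conditioning, we prove that any joint scaling limit has independent coordinates, provided its scale is at least $L^{1/5+\eps}$ for $d=2$, or $L^\eps$ for $d\ge3$. Here $L$ is the side of the torus in units of the sample spacing, and the planar range contains the conjectured scale $L^{1/3}$. These results are an analogue of the decorrelation of free energies known as temperature chaos, in a model with no known exact solution.
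\end{abstract}

\section{Introduction}

\paragraph{One sample and several exponents}
In the first-passage percolation (FPP) model of Howard and Newman \cite{HN97,HN01}, a path moves through the points of a random set $Q$, and the passage time from $x$ to $y$ is
\begin{equation}\label{eq:intro}
D_\alpha(x,y)=\inf\Big\{\sum_{i=1}^{k}|q_i-q_{i-1}|^\alpha\;:\;k\ge1,\ q_0=x,\ q_k=y,\ q_1,\dots,q_{k-1}\in Q\Big\}.
\end{equation}
When $Q$ is sampled from a density $f$, this is the sample Fermat distance. After scaling it converges to a geodesic distance weighted by $f^{-(\alpha-1)/d}$ \cite{HDH16,GJS22}. Gallo, Jonckheere and Wences \cite{GJW26} recently turned the exponent into a variable of the model by letting it increase along the path. Their shape theorem rests on a first-order comparison between distances computed from one sample with different exponents.

We ask what relation survives beyond first order. There are reasons to expect a strong one. For every exponent, \eqref{eq:intro} is a decreasing function of $Q$, so any two of these passage times are positively correlated. In dimension one they are sums over the same spacings, and their correlation does not vanish. We show that in dimension $d\geq2$ the opposite happens. The simplest statement concerns the cost $\Sigma_\alpha$ of the cheapest non-contractible loop through a uniform sample of a flat torus. For distinct $\alpha_1,\dots,\alpha_k>1$,
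\[
\P(\Sigma_{\alpha_1}\le u_1,\dots,\Sigma_{\alpha_k}\le u_k)-\prod_{i=1}^k\P(\Sigma_{\alpha_i}\le u_i)\longrightarrow0
\]
as the sample size grows, uniformly in $u_1,\dots,u_k$. Neither the order of the fluctuations nor their limit law needs to be known. We also prove versions for $D_\alpha(x,y)$, in which the contribution of the two endpoints has to be set aside.

\paragraph{Learning applications and temperature chaos}
The exponent is the tuning parameter of the Fermat distance, and its choice is studied in \cite{CFGJPS24}. Loops enter through persistent homology \cite{FBMG23}. Our result says that the sampling error of $\Sigma_\alpha$ is renewed when the exponent changes, although the data are the same. For instance, if each $\Sigma_{\alpha_i}$ is used to test uniformity, the $k$ resulting $p$-values are asymptotically independent under the null hypothesis.

For directed polymers, the corresponding prediction is that free energies at two temperatures decorrelate \cite{FH91,dSB04}. The closest rigorous work we know is that of Ganguly, Ginsburg and Himwich \cite{GGH26} on temperature chaos for the continuum directed polymer, which is exactly solvable. A related line of work perturbs the environment by independent noise. Chaos of geodesics is then tied to sublinear variance \cite{Cha14,ADS23}, and noise sensitivity of the passage time is known for geometric last-passage percolation \cite{AHT26}. Sublinear variance was proved for Euclidean FPP in \cite{BDG20}, and with a power saving for Riemannian models in \cite{BSS26,AB26}. These results do not give independence across exponents, and we do not use them.

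\paragraph{Main mathematical challenges}
Three points determine the form of the proof.

\emph{No noise is added.} The two passage times are functions of the same sample, so the independent randomness must be found inside it. We find it in small clusters of points, which we call stars. A star has internal degrees of freedom that change the $\alpha$-cost of crossing it while leaving the $\beta$-cost exactly the same.

\emph{The size of the fluctuations is unknown.} An absolute bound on a covariance therefore says little about a correlation. Even disjoint geodesics could have correlated costs, since both respond to the number of points in a common tube. We show that linear effects of this kind are the only obstruction, and we control them by symmetry.

\emph{Rare configurations may attract the geodesic.} The quantities to be bounded are sums of squared conditional probabilities. Dense clusters and holes could dominate such sums even if they cover a small fraction of the geodesic. We remove them by local modifications, at a cost smaller than the logarithm gained from an entropy inequality.

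\paragraph{Organization of the paper}
Section~\ref{sec:main} states the results and outlines the proof. Section~\ref{sec:prelim} fixes notation and lists auxiliary lemmas, which are proved in Appendix~\ref{app}. The proof occupies Sections~\ref{sec:hidden}--\ref{sec:final}.

\section{Independence across exponents: Main results}\label{sec:main}

\subsection{Definition of the microscopic model}
We work in microscopic units. Let $d\ge2$, let $L$ be a large integer, and let $S=\R^d/L\Z^d$. For a finite set $\omega\subset S$, let $\tilde\omega\subset\R^d$ be its periodic lift. The $\alpha$-cost of a path $(q_0,\dots,q_k)$ in $\R^d$ is $\sum_i|q_i-q_{i-1}|^\alpha$.

\begin{definition}
The \emph{Fermat distance} $D_\alpha(x,y)$ is the least $\alpha$-cost of a path from a lift of $x$ to a lift of $y$ with intermediate vertices in $\tilde\omega$. The \emph{Fermat systole} $\Sigma_\alpha$ is the least $\alpha$-cost of a path in $\tilde\omega$ with $q_k-q_0\in L\Z^d\setminus\{0\}$. We set $\Sigma_\alpha=L^\alpha$ if $\omega=\emptyset$.
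\end{definition}

The sample $Q$ is a Poisson process on $S$ with intensity $\nu(dz)=f(z/L)\,dz$.

\subsection{Assumptions}
\begin{assumption}
The function $f$ is a smooth, strictly positive probability density on $\R^d/\Z^d$.
\end{assumption}
\begin{assumption}
The exponents are finitely many distinct numbers in $(1,\infty)$, which do not depend on $L$. When one exponent $\alpha$ is singled out, $\cI$ denotes the set of the others.
\end{assumption}

\subsection{Statements of the main results}

\paragraph{Independence of Fermat systoles}
The first result holds in every dimension and involves no normalization.

\begin{theorem}\label{th:systole}
Let $d\ge2$ and $f\equiv1$. For distinct $\alpha_1,\dots,\alpha_k>1$,
\[
\lim_{L\to\infty}\ \sup_{u_1,\dots,u_k\in\R}\Big|\P(\Sigma_{\alpha_1}\le u_1,\dots,\Sigma_{\alpha_k}\le u_k)-\prod_{i=1}^k\P(\Sigma_{\alpha_i}\le u_i)\Big|=0.
\]
The same holds if $Q$ is replaced by $n=L^d$ independent uniform points.
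\end{theorem}

\paragraph{Independence of Fermat distances}
Put $\chi_2=1/5$, and $\chi_d=0$ for $d\ge3$. Let $\mathcal D$ be the $\sigma$-field generated by the distances $D_\beta(x,y)$, $\beta\in\cI$.

\begin{theorem}\label{th:distance}
Fix $\eps\in(0,1)$. There are $C,c>0$ such that the following holds for all large $L$, all $x,y\in S$, and all non-decreasing $1$-Lipschitz functions $\psi:\R\to[0,1]$. Write $\Psi_s=\psi(D_\alpha(x,y)/s)$.
\begin{itemize}
\item[(a)] If $d\ge2$ and $s\ge L^{\chi_d+\eps}$, then
\[
\Var\big(\E[\Psi_s\mid\mathcal D]\big)\le C(\log L)^{-c}.
\]
\item[(b)] Let $d\ge4$. There is a $\sigma$-field $\cO$, determined by the sample within distance $L^\eps$ of $\{x,y\}$ and not depending on $\psi$ or $s$, such that for all $s\ge1$,
\[
\E\big(\E[\Psi_s\mid\mathcal D\vee\cO]-\E[\Psi_s\mid\cO]\big)^2\le C(\log L)^{-c}.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:limits}
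Let $d\ge2$ and $\eps>0$. Suppose that, along a sequence $L\to\infty$, the vector
\[
\Big(\frac{D_{\alpha_i}(x_L,y_L)-m_{i,L}}{s_{i,L}}\Big)_{1\le i\le k}
\]
converges in law, where the $m_{i,L}$ and $s_{i,L}$ are deterministic and $s_{i,L}\ge L^{\chi_d+\eps}$. Then the coordinates of the limit are independent.
\end{corollary}

\begin{remark}
Part (a) and the corollary are informative when the fluctuations reach the stated scale. They are conjectured to have order $L^{1/3}$ for $d=2$ and to be a positive power of $L$ for $d=3$, but we do not prove this. Theorem~\ref{th:systole} and part (b) do not need the fluctuations to grow. Our exponents are fixed, and we do not treat the differences of order $1/\log n$ that occur in \cite{GJW26}.
\end{remark}

\paragraph{Scaling heuristics}
The following explains the value of $\chi_d$ and is not used in the proofs. A path of length $L$ can be displaced by $w=\sqrt{Ls}$ at a cost of order $s$. The number of points in a tube of this width has relative fluctuations $(Lw^{d-1})^{-1/2}$. These shift the passage times for all exponents together, by about $(L/w^{d-1})^{1/2}$. The common shift is small compared with $s$ when $s\gg L^{(3-d)/(d+3)}$.

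\subsection{Proof overview and structure}
Let $T_\gamma$ denote either $\Sigma_\gamma$ or $D_\gamma(x,y)$, and let $g$ be a smoothed threshold function of $T_\alpha$.
\begin{itemize}
\item \textbf{Step 1: Hidden variables} (Section~\ref{sec:hidden}). We construct a product $\sigma$-field $\cV$ which determines $T_\beta$ for every $\beta\in\cI$. The variables it omits act on $T_\alpha$, and their total effect on $g$ is bounded because $g$ is bounded.
\item \textbf{Step 2: Reduction to the first chaos} (Section~\ref{sec:reduction}). We compare the effect of any local change with that of the hidden variables. This shows that $\E[g\mid\cV]$ has a small Dirichlet energy. It is then nearly constant, unless $g$ is correlated with a linear statistic of $Q$.
\item \textbf{Step 3: Bounding the first chaos} (Section~\ref{sec:first}). We exclude that possibility, using translations for the systole and measure-preserving flows for the distance.
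\end{itemize}
Step 2 is modelled on the noise sensitivity criterion of Benjamini, Kalai and Schramm \cite{BKS99}, who also used the symmetry of the torus in FPP \cite{BKS03}. We apply the Falik--Samorodnitsky inequality \cite{FS07} in the manner of \cite{BR08,BDG20}. Local modifications along geodesics go back to \cite{vdBK93}, and semiconcavity under deformations of the medium appears in \cite{BD24}.

\section{Preliminaries and further notation}\label{sec:prelim}

\subsection{Notation}
Throughout, $L$ is large. A quantity is \emph{negligible} if it is $O(L^{-a})$ for every $a>0$. We set
\[
\Lambda=\lceil\log L\rceil^2,\qquad N=\lceil(\log L)^\kappa\rceil,\qquad \rho=N^{-2},
\]
where $\kappa\in(0,1/d]$ is fixed after Proposition~\ref{prop:energy}. Constants $C,c$ may change from line to line. They never depend on $L,x,y$, or on the parameters $u,s$ below. The exponent in a bound of the form $N^C$ does not depend on $\kappa$.

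We partition $S$ into unit cubes, called \emph{boxes}, and each box into cubes of side $\rho$, called \emph{cells}. The cube made of $(2R+1)^d$ boxes and centred at the box $B$ is $W_B(R)$, and $B^+=W_B(1)$. We write $n(A)$ for the number of points of a configuration in $A$.

Write $T=T_\alpha$. For $u\in\R$ and $s\ge1/N$, let
\[
\varphi(t)=\arctan\frac{t-u}{s},\qquad g(\omega)=\varphi(T(\omega)).
\]
Both $T$ and $g$ decrease when points are added. We have $0<\varphi'\le1/s$ and
\begin{equation}\label{eq:ratio}
\varphi'(t)\le2\big(1+N^2(t-t')^2\big)\varphi'(t')\qquad(t,t'\in\R).
\end{equation}

\subsection{Local properties of optimal paths}
A path is \emph{admissible} if it competes in the definition of $T$. For the systole we view it as a loop, so that every vertex has two neighbours. An optimal path visits no point of $S$ twice. Indeed, a loop with a repeated vertex splits into two loops, one of which is non-contractible. Every subpath of an optimal path is optimal between its ends.

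The \emph{lens} of an edge $pq$ is the convex set $\{z:|p-z|^\alpha+|z-q|^\alpha<|p-q|^\alpha\}$. For an edge of an optimal path, it contains no point of $\tilde\omega$. An edge \emph{touches} $A$ if it has an endpoint in $A$.

\begin{lemma}\label{le:geometry}
There is $\theta\in(0,1/2)$ with the following properties.
\begin{itemize}
\item[(i)] Every $z$ within distance $\theta|p-q|$ of the midpoint of $pq$ satisfies $|p-z|^\alpha+|z-q|^\alpha\le(1-\theta)|p-q|^\alpha$. For $0<t\le|p-q|$, the lens contains a ball of radius $\theta t$ lying within distance $t$ of $p$.
\item[(ii)] The sum $\sum_{v\in\omega\cap A}(T(\omega\setminus\{v\})-T(\omega))$ is at most $2^\alpha$ times the cost of the edges of an optimal path that touch $A$.
\item[(iii)] Let $A$ lie in a ball of radius $R$. Let $\Gamma$ be an optimal path through a point of $\omega\cap A$, whose edges touching $A$ have length at most $\ell$, with $R+\ell<L/4$. Then some admissible path uses only one or two points of $\omega\cap A$, and consists of distinct edges of $\Gamma$ and at most one further edge, of length at most $2R$. Moreover,
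\[
T(\omega\setminus A)-T(\omega)\le(2R+2\ell)^\alpha.
\]
\end{itemize}
\end{lemma}

Fix $\rho_0>0$ so small that every ball of radius $\rho_0$ has $\nu$-measure at most $1/2$. An edge is \emph{long} if its length exceeds $\rho_0$. Let $\cG$ be the set of configurations such that:
\begin{itemize}
\item[(G1)] every ball of radius $\Lambda$ contains a point;
\item[(G2)] every box contains at most $\Lambda$ points;
\item[(G3)] no sequence of $\Lambda$ distinct points has all its consecutive distances at most $\rho_0$.
\end{itemize}
By union bounds, $\P(Q\notin\cG)$ is negligible. For (G3), the expected number of such sequences is at most $L^d2^{1-\Lambda}$.

Suppose that (G1) holds, possibly with $C\Lambda$ in place of $\Lambda$. By Lemma~\ref{le:geometry}(i), the edges of optimal paths have length at most $C\Lambda$. If in addition $T=D_\alpha(x,y)$, then
\begin{equation}\label{eq:localcost}
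\text{the edges of an optimal path touching a ball of radius $w\ge1$ cost at most $\Lambda^Cw$.}
\end{equation}
This is because the first and last vertices in the ball can be joined by $O(w)$ steps of length $O(\Lambda)$.

\subsection{Two auxiliary estimates}
For $Y\ge0$, let $\Ent Y=\E[Y\log Y]-\E Y\log\E Y$. Let $Y$ be a function of the configuration in a box $B$ which is Lipschitz in the positions for each number of points. We define the quadratic form
\[
\cE_B(Y)=\E\Big[\sum_{v\in Q\cap B}|\nabla_vY|^2+(1+n(B))^2\big(Y-Y(\emptyset)\big)^2\Big].
\]

\begin{lemma}\label{le:entropy}
For any $\sigma$-field $\mathcal A\subset\sigma(Q\cap B)$, we have $\Ent\big(\E[Y\mid\mathcal A]^2\big)\le C\,\cE_B(Y)$.
\end{lemma}

\begin{lemma}\label{le:anti}
Let $f\equiv1$. Suppose either that $d\ge2$ and $s_L\to0$, or that $d=2$ and $s_L=L^{1/40}$. Then $\sup_u\P(|\Sigma_\alpha-u|\le s_L)\to0$.
\end{lemma}

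\section{Step 1: Hidden variables}\label{sec:hidden}

\subsection{Stars}
In this subsection $\gamma$ ranges over $\cI\cup\{\alpha\}$, and $b=|\cI|$. We describe a cell in coordinates in which its centre is the origin and its side is $10$.

Fix distinct unit vectors $a_1,\dots,a_k$ such that every unit vector is within $1/100$ of one of them. Let $\delta=\min_{i\ne j}|a_i-a_j|$. Choose an even integer $M\ge10(b+2)$ so large that
\[
\tau:=\max_\gamma 2M(3/M)^\gamma\le10^{-3}\qquad\text{and}\qquad\max_\gamma\tau^{1/\gamma}\le\delta/10.
\]
A \emph{star} is a configuration in the cell that consists of exactly one point $z_{ij}$ in each ball of radius $\eta$ about $(j/M)a_i$, for $1\le i\le k$ and $1\le j\le M$. We take $\eta\le\min\{10^{-3},\delta/100,1/(2M)\}$ so small that these balls are disjoint and that, in every star,
\begin{equation}\label{eq:noskip}
|z_{ij}-z_{ij'}|^\gamma+|z_{ij'}-z_{ij''}|^\gamma<|z_{ij}-z_{ij''}|^\gamma\qquad(j<j'<j'').
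\end{equation}
Any two points of a star are joined inside it by a path of $\gamma$-cost at most $\tau$.

The points with first index $i$ form the $i$th \emph{spoke}. Its \emph{chain} is the path through the $z_{ij}$ with $M/2\le j\le M/2+b+2$, and $w_i(\gamma)$ is the $\gamma$-cost of this chain. The $b+1$ interior points of each chain are called \emph{hidden}. We say that a cell is \emph{eligible} if it is at distance at least $1$ from $\{x,y\}$. For the systole all cells are eligible.

\begin{lemma}\label{le:star}
Suppose that an eligible cell contains a star, and let $\Gamma$ be an optimal path for $T_\gamma$.
\begin{itemize}
\item[(i)] If $\Gamma$ contains a hidden point, it traverses the whole chain of that point.
\item[(ii)] If $\Gamma$ contains any point of the star, it traverses some chain.
\item[(iii)] Replacing the star by a single point at the centre of the cell does not decrease $T_\gamma$.
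\end{itemize}
\end{lemma}

\begin{proof}
A vertex $p$ outside the cell has $|p|\ge5$. Put $\hat p=p/|p|$. Some tip $z^*=z_{iM}$ satisfies
\begin{equation}\label{eq:tip}
|p-z^*|\le|p|-0.989.
\end{equation}
The function $t^\gamma$ has derivative at least $1$ on $[1,\infty)$. Hence a passage through the centre can be replaced by a cheaper one through two tips. This proves (iii).

Suppose that $\Gamma$ has an edge from such a vertex $p$ to $z=z_{ij}$. Optimality gives $|p-z|^\gamma\le|p-z^*|^\gamma+\tau$, so $|p-z|\le|p|-0.988$. Since $|p-z|\ge|p|-z\cdot\hat p$, we get $(j/M)\,a_i\cdot\hat p\ge0.98$. Therefore
\begin{equation}\label{eq:entry}
j\ge0.98M\qquad\text{and}\qquad|a_i-\hat p|\le1/5.
\end{equation}
In particular $z$ is not on a chain.

An edge of $\Gamma$ between two points of the star costs at most $\tau$, so its length is at most $\delta/10$. A point $z_{ij}$ with $j\ge M/2$ is at distance at least $\delta/4-2\eta>\delta/10$ from the other spokes. By \eqref{eq:noskip}, its only possible neighbours in the star are $z_{i,j\pm1}$. This proves (i).

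For (ii), take a maximal run of vertices of $\Gamma$ in the star, and let $p,q$ be the adjacent vertices outside it, with $|p|\ge|q|$. Suppose that the run begins and ends on the same spoke. Then \eqref{eq:entry} gives $|\hat p-\hat q|\le2/5$, whence
\[
|p-q|\le|p|-|q|+\tfrac25|q|\le|p|-3.
\]
The edge $pq$ is then shorter than the edge from $p$ to the star, which contradicts optimality. So the run changes spoke. It starts at an index $j\ge0.98M$ and can change spoke only at an index $j<M/2$. Thus it traverses a chain.
\end{proof}

The \emph{visible data} of a star are its non-hidden points and the numbers $w_i(\beta)$, for $i\le k$ and $\beta\in\cI$. If a cell is not eligible, or its configuration is not a star, its visible data are its whole configuration. Let $V_B$ be the visible data of the cells in the box $B$, and let $\cV$ be the $\sigma$-field generated by all the $V_B$. The $V_B$ are independent, and the configurations in different cells remain independent given $\cV$.

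By Lemma~\ref{le:star}(i), we may compute $T_\gamma$ after deleting all hidden points and replacing each chain by an edge of the same cost. This has two consequences:
\begin{equation}\label{eq:measurable}
T_\beta\text{ is $\cV$-measurable for every }\beta\in\cI,
\end{equation}
and, for fixed visible data, $T$ is a non-decreasing function of the chain costs $w_i(\alpha)$. The next lemma shows that these costs remain random.

\begin{lemma}\label{le:highlow}
For each eligible cell there is an event, determined by its visible data and of probability at least $N^{-C}$, on which the following holds. The cell contains a star, and there are two sets of stars with these visible data, called high and low, each of conditional probability at least $c$. In the units of $S$, every $w_i(\alpha)$ is larger by at least $c\rho^\alpha$ in a high star than in a low star.
\end{lemma}

\begin{proof}
Fix the two ends of a chain, and consider the map from its hidden points to $(w(\gamma))_\gamma\in\R^{b+1}$. It is analytic on the set where consecutive points are distinct, and this set is connected because $d\ge2$.

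Place the points in order on the segment between the ends, with distinct gaps $t_0,\dots,t_{b+1}$. Sliding the $j$th point changes $w(\gamma)$ at rate $\gamma(t_{j-1}^{\gamma-1}-t_j^{\gamma-1})$. A linear relation between the gradients would give a non-trivial combination of the $b+2$ functions $1$ and $t^{\gamma-1}$ with $b+2$ positive zeros. This is impossible, by Rolle's theorem and induction. So the map has full rank at one point, and hence almost everywhere.

Suppose first that the points of the star are uniform in their balls. Given the ends of a chain, $(w(\gamma))_\gamma$ then has a density. Given the visible data, the $w_i(\alpha)$ are therefore independent and have no atoms. Choose $c>0$ so that, with probability at least $1/2$, the upper and lower conditional quartiles of every $w_i(\alpha)$ differ by at least $c$. Call a star high if all the $w_i(\alpha)$ are above their upper quartiles, and low if all are below their lower quartiles. Each set has conditional probability $4^{-k}$.

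The actual law of a star has a density bounded above and below with respect to this uniform law. A cell contains a star with probability at least $c\rho^{dkM}$. Scaling by $\rho/10$ completes the proof.
\end{proof}

\subsection{The total effect of the hidden variables}
For a union $W$ of boxes, put
\[
\E^W[Y]=\E[Y\mid\cV,\,Q\cap W],\qquad\|Y\|_W=\big(\E(\E^W[Y])^2\big)^{1/2}.
\]
The operator $\E^W$ averages only over hidden points outside $W$, so it commutes with any modification of the configuration inside $W$. Note also that $\|Y\|_W$ increases with $W$.

Let $K$ be an eligible cell with centre $o_K$. Let $T_K(\omega)$ be the infimum of $T(\omega\cup\xi)$ over finite sets $\xi\subset K$. Define
\[
U_K(\omega)=\one\big\{\omega\cap K=\emptyset,\ T(\omega\cup\{o_K\})<T(\omega)\big\}\,\inf_{T_K(\omega)\le t\le T(\omega)}\varphi'(t),
\qquad Z_W=\sum_{K\subset W}U_K.
\]
The indicator equals one whenever $K$ lies in the lens of an edge of an optimal path.

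Let $O_0$ be the union of the boxes within distance $\Lambda^5$ of $\{x,y\}$. For the systole, let $O_0=\emptyset$.

\begin{proposition}\label{prop:hidden}
For every integer $1\le R\le\Lambda^4$,
\[
\sum_{B\not\subset O_0}\|Z_{W_B(R)}\|_{W_B(R)}^2\le(RN)^C.
\]
\end{proposition}

\begin{proof}
Let $W=W_B(R)$ and let $K\subset W$ be a cell; it is eligible. Let $\omega$ be a configuration outside $K$, and let $\xi^+,\xi^-$ be a high and a low star with the same visible data. We claim that
\begin{equation}\label{eq:highlow}
g(\omega\cup\xi^+)-g(\omega\cup\xi^-)\ge c\rho^\alpha U_K(\omega).
\end{equation}
The left side is non-negative by monotonicity in the chain costs. If $U_K(\omega)>0$, then $T(\omega\cup\xi^+)<T(\omega)$ by Lemma~\ref{le:star}(iii). An optimal path for $\omega\cup\xi^+$ therefore uses the star, and so traverses a chain. Passing to $\xi^-$ lowers its cost by at least $c\rho^\alpha$. Both passage times lie in $[T_K(\omega),T(\omega)]$, and \eqref{eq:highlow} follows.

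Average \eqref{eq:highlow} over the hidden points outside $W$. On the event of Lemma~\ref{le:highlow}, this gives
\[
\Var\big(\E^Wg\mid\cV,\,Q\cap(W\setminus K)\big)\ge c\rho^{2\alpha}\big(\E^W[U_K(Q\setminus K)]\big)^2.
\]
That event is independent of $Q\setminus K$, and $U_K(Q)\le U_K(Q\setminus K)$. Hence
\[
\|U_K\|_W^2\le N^C\,\E\Var(\E^Wg\mid\cV).
\]
Since $W$ has at most $(RN)^C$ cells, the same bound holds for $\|Z_W\|_W^2$ with the factor $(RN)^C$.

Given $\cV$, the boxes are independent. In the orthogonal (Hoeffding) decomposition of $g$, the operator $\E^W$ keeps the terms indexed by sets of boxes inside $W$. A non-empty set lies in at most $(2R+1)^d$ of the cubes $W_B(R)$. Therefore
\[
\sum_B\Var(\E^{W_B(R)}g\mid\cV)\le(2R+1)^d\Var(g\mid\cV)\le\pi^2(2R+1)^d.\qedhere
\]
\end{proof}

\section{Step 2: Reduction to the first chaos}\label{sec:reduction}

\subsection{An energy bound}
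For a box $B\not\subset O_0$, define almost everywhere
\[
X_B(\omega)=\Big(\sum_{v\in\omega\cap B}|\nabla_vg(\omega)|^2+(1+n(B))^2\big(g(\omega)-g(\omega\setminus B)\big)^2\Big)^{1/2},
\]
and let
\[
J_B=\varphi'(T)\,\one\{\text{some optimal path has a vertex in }B\}.
\]
If $J_B=0$ then $X_B=0$. If the edges of optimal paths touching $B$ have length at most $\ell$, then $|\nabla_vT|\le2\alpha\ell^{\alpha-1}$ for $v\in B$. Together with Lemma~\ref{le:geometry}(iii) and \eqref{eq:ratio}, this gives, for $\ell\le C\Lambda$,
\begin{equation}\label{eq:XJ}
X_B\le\big(N+\ell+n(B)\big)^CJ_B.\qquad\text{In particular, }X_B\le\Lambda^CJ_B\text{ on }\cG.
\end{equation}

\begin{lemma}\label{le:modified}
Let $\omega\in\cG$, $B\not\subset O_0$ and $W=W_B(\Lambda^4)$. Let $\omega'$ be obtained from $\omega$ by deleting some points of $B^+$ and adding at most $\Lambda$ points within distance $\Lambda^3$ of $B$. If an optimal path for $\omega'$ has a vertex within distance $\Lambda^3$ of $B$, then
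\[
\varphi'(T(\omega))\le\Lambda^CZ_W(\omega').
\]
\end{lemma}

\begin{proof}
Every superset of $\omega\setminus B^+$ satisfies (G1) with $3\Lambda$, so its optimal paths have edges of length at most $C\Lambda$. By Lemma~\ref{le:geometry}(iii), both $T(\omega)$ and $T(\omega')$ are within $\Lambda^C$ of $T(\omega\setminus B^+)$. For the same reason, $T(\omega')-T_K(\omega')\le\Lambda^C$ for every cell $K$.

Follow the optimal path for $3\Lambda^2$ steps from the given vertex. It stays within distance $C\Lambda^3$ of $B$, so it neither reaches an endpoint nor closes up. It contains $\Lambda$ consecutive points of $\omega$, and hence a long edge by (G3). The lens of this edge contains a cell $K\subset W$. Now \eqref{eq:ratio} gives $\varphi'(T(\omega))\le\Lambda^CU_K(\omega')$.
\end{proof}

\begin{proposition}\label{prop:energy}
There is $C_0$, not depending on $\kappa$, such that for large $L$,
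\[
\sum_{B\not\subset O_0}\|X_B\|_B^2\le N^{C_0}.
\]
\end{proposition}

\begin{proof}
We always have $X_B\le L^C(1+n(B))$, so the complement of $\cG$ contributes a negligible amount. Call $B$ \emph{crowded} if $n(B^+)>N$. A \emph{hole} is an empty cube of $N^d$ boxes within distance $\Lambda^2$ of $B$. We cover $\cG$ by three events and bound the contribution of each.

\medskip\noindent\textbf{No crowding and no hole.}
By (G1) and Lemma~\ref{le:geometry}(i), the optimal edges touching $W_B(3)$ have length at most $CN$. This holds for $\omega$ and for all its supersets. Hence $X_B\le N^CJ_B$, and $T-T_K\le N^C$ for all cells $K\subset W_B(3)$.

Suppose that an optimal path has a vertex $v\in B$. Follow it until it first reaches distance greater than $1$ from $v$. This takes at most $N$ steps, each starting in $B^+$, so one of them has length at least $1/N$. By Lemma~\ref{le:geometry}(i), the lens of that edge contains a ball of radius $\theta/N$ inside $W_B(3)$. This ball contains a cell, because $\rho=N^{-2}$. By \eqref{eq:ratio},
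\[
X_B\le N^CZ_{W_B(3)}
\]
on this event. By Proposition~\ref{prop:hidden}, its total contribution is at most $N^C$.

\medskip
For the other two events, put $W=W_B(\Lambda^4)$ and $\bar Z=\E^WZ_W$, regarded as a function of the configuration.

\medskip\noindent\textbf{A hole.}
Fix a possible position $A$ of the hole, and let $Q'$ be an independent Poisson sample of $A$. Let $\omega\in\cG$ satisfy $\omega\cap A=\emptyset$ and $J_B(\omega)>0$. When $Q'$ is added, either the old optimal paths remain optimal, or every new one uses a point of $Q'$. Also $|Q'|\le\Lambda$ with probability at least $1/2$. Lemma~\ref{le:modified} gives
\[
J_B(\omega)\le\Lambda^C\,\E'Z_W(\omega\cup Q').
\]
Apply $\E^W$ and then Jensen's inequality. Since $(Q\setminus A)\cup Q'$ has the law of $Q$,
\[
\big\|J_B\one_\cG\one\{n(A)=0\}\big\|_W^2\le\Lambda^Ce^{-\nu(A)}\,\E\bar Z^2\le\Lambda^Ce^{-N}\|Z_W\|_W^2.
\]
There are at most $\Lambda^C$ choices of $A$.

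\medskip\noindent\textbf{Crowding.}
Fix an integer $m$ with $m\theta\rho_0^\alpha>(3\sqrt d)^\alpha$. Let $\omega\in\cG$ satisfy $J_B(\omega)>0$. By Lemma~\ref{le:geometry}(iii), there is an admissible path of cost at most $T(\omega)+(3\sqrt d)^\alpha$ whose set $\xi$ of vertices in $B^+$ has one or two elements. By (G3), its first $m\Lambda$ edges after $\xi$ include $m$ long edges.

Insert one point within distance $\theta\rho_0$ of the midpoint of each of these $m$ edges. The new points $\mathbf z=\{z_1,\dots,z_m\}$ lie within distance $\Lambda^3$ of $B$, and the resulting path costs less than $T(\omega)$. Hence every optimal path for $(\omega\setminus B^+)\cup\xi\cup\mathbf z$ uses a new point. The permitted $m$-tuples have $\nu^m$-measure at least $c$, so Lemma~\ref{le:modified} gives
\[
J_B(\omega)\le\Lambda^C\sum_{\xi\subset\omega\cap B^+,\,|\xi|\le2}\ \int_{W^m}Z_W\big((\omega\setminus B^+)\cup\xi\cup\mathbf z\big)\,\nu^m(d\mathbf z).
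\]
On $\cG$ we have $n(W)\le\Lambda|W|$, where $|W|$ is the volume. Define
\[
Y(\omega)=\one\{n(W)\le\Lambda|W|\}\int_{W^m}\bar Z(\omega\cup\mathbf z)^2\,\nu^m(d\mathbf z).
\]
The Mecke formula \cite[Chapter 4]{LP17} gives $\E Y\le\Lambda^C\E\bar Z^2$. Applying $\E^W$ and the Cauchy--Schwarz inequality to the bound on $J_B$, we get
\[
\big\|J_B\one_\cG\one\{n(B^+)>N\}\big\|_W^2\le\Lambda^C\,\E\Big[\one\{n(B^+)>N\}\sum_{\xi\subset Q\cap B^+,\,|\xi|\le2}Y\big((Q\setminus B^+)\cup\xi\big)\Big].
\]
By the Mecke formula again, the terms with $|\xi|=j$ have total expectation
\[
\P\big(n(B^+)>N-j\big)\,e^{\nu(B^+)}\,\E\big[Y\one\{n(B^+)=j\}\big]\le Ce^{-N}\E Y.
\]
So this case, too, is bounded by $\Lambda^Ce^{-N}\|Z_W\|_W^2$.

\medskip
By \eqref{eq:XJ} and Proposition~\ref{prop:hidden} with $R=\Lambda^4$, holes and crowding contribute at most $\Lambda^Ce^{-N}$ in total. This tends to zero for every $\kappa>0$.
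\end{proof}

We now fix $\kappa=\min\{1/d,1/(2C_0)\}$. The sum in Proposition~\ref{prop:energy} is then at most $C(\log L)^{1/2}$.

\subsection{The criterion}
For the distance, let $r=L^{\eps'}$ with a fixed $\eps'\in(0,1)$. Let $O$ be the union of the boxes contained in the $r$-neighbourhood of $\{x,y\}$, and let $S'$ be the set of points at distance at least $r/2$ from $\{x,y\}$. For the systole, let $O=\emptyset$ and $S'=S$. In both cases put $\cO=\sigma(V_B:B\subset O)$ and
\[
h(z)=\E\big[g(Q)-g(Q\cup\{z\})\,\big|\,Q\cap O_0\big]\ge0,\qquad H=\E\int_{S'}h^2\,d\nu.
\]
Up to sign, $h$ is the kernel of the first Wiener--It\^o chaos of $g$, given $Q\cap O_0$.

\begin{theorem}\label{th:criterion}
For each $\zeta\in(0,1)$ there is $C$ such that, if $H\le L^{-\zeta}$, then
\[
\E\big(\E[g\mid\cV]-\E[g\mid\cO]\big)^2\le C(\log L)^{-1/2}.
\]
\end{theorem}

\begin{proof}
Condition on the $V_B$ with $B\subset O_0$, and write $\E_0$ and $\Ent_0$ for the conditional expectation and entropy. Reveal the remaining $V_B$ one at a time, starting with those in $O$. Let $\Delta_B$ be the martingale differences of $\E[g\mid\cV]$. The quantity to be bounded is $\sum_{B\not\subset O}\E\Delta_B^2$.

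The Falik--Samorodnitsky inequality \cite{FS07} states that, for finitely many bounded random variables $\Delta_i$ and $v=\sum_i\E\Delta_i^2$,
\[
v\log\frac{v}{\sum_i(\E|\Delta_i|)^2}\le\sum_i\Ent(\Delta_i^2).
\]
Apply it under $\E_0$. Distinguish whether the ratio exceeds a number $a>1$, and take expectations. This gives
\begin{equation}\label{eq:FS}
\sum_{B\not\subset O}\E\Delta_B^2\le a\sum_{B\not\subset O}\E(\E_0|\Delta_B|)^2+\frac1{\log a}\sum_{B\not\subset O}\E\Ent_0(\Delta_B^2).
\end{equation}

\noindent\textbf{The entropy term.}
By tensorization, $\Ent_0(\Delta_{B'}^2)\le\sum_{B\not\subset O_0}\E_0\Ent_{V_B}(\Delta_{B'}^2)$, where $\Ent_{V_B}$ is the entropy in the single variable $V_B$. Fix $B$, and let $g_B=\E^Bg$. This is a function of $Q\cap B$ and of the other visible variables.

If $B'$ precedes $B$, then $\Delta_{B'}$ does not depend on $V_B$. If $B'$ follows $B$, let $P_{B'}g_B$ be the martingale difference of $g_B$ at $V_{B'}$, with $Q\cap B$ held fixed. Let $P_Bg_B$ be the average of $g_B$ over all variables following $B$. In both cases $\Delta_{B'}$ is obtained by averaging $P_{B'}g_B$ over $Q\cap B$ given $V_B$. For $B'=B$ one must also subtract a term not depending on $Q\cap B$, which does not change $\cE_B$.

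The $P_{B'}$ are orthogonal projections with sum the identity. They act on the variables outside $B$, so they commute with the gradients and evaluations in $\cE_B$. Lemma~\ref{le:entropy} therefore gives
\[
\sum_{B'}\E\Ent_{V_B}(\Delta_{B'}^2)\le C\sum_{B'}\E\,\cE_B(P_{B'}g_B)=C\,\E\,\cE_B(g_B)\le C\|X_B\|_B^2.
\]
The last step holds because the norm of an average is at most the average of the norms. By Proposition~\ref{prop:energy}, the last sum in \eqref{eq:FS} is at most $C(\log L)^{1/2}$.

\medskip\noindent\textbf{The first moments.}
The function $g(Q\setminus B)$ has zero martingale difference at $B$, so $\E_0|\Delta_B|\le2\E_0X_B$. Let $\omega\in\cG$ and $J_B(\omega)>0$. Then an optimal path has a long edge within distance $C\Lambda^2$ of $B$. Adding any point within $\theta\rho_0$ of its midpoint lowers $T$ by at least $\theta\rho_0^\alpha$. By \eqref{eq:ratio} and \eqref{eq:XJ},
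\[
X_B(\omega)\le\Lambda^C\int_{W_B(\Lambda^4)}\big(g(\omega)-g(\omega\cup\{z\})\big)\,\nu(dz)\qquad(\omega\in\cG).
\]
For $B\not\subset O$ the cube $W_B(\Lambda^4)$ lies in $S'$. By the inequalities of Jensen and Cauchy--Schwarz, the first sum on the right of \eqref{eq:FS} is at most $\Lambda^CH$ plus a negligible term. Taking $a=L^{\zeta/2}$ proves the theorem.
\end{proof}

\section{Step 3: Bounding the first chaos}\label{sec:first}

\begin{proposition}\label{prop:first}
Fix $\eps>0$, and recall that $s\ge1/N$. In each of the following cases there is $\zeta>0$ such that $H\le L^{-\zeta}$ for large $L$:
\begin{itemize}
\item[(i)] $T=\Sigma_\alpha$ and $f\equiv1$, with $d\ge3$ or $s\ge L^\eps$;
\item[(ii)] $T=D_\alpha(x,y)$, with $d\ge4$ or $s\ge L^{\chi_d+\eps}$.
\end{itemize}
\end{proposition}

\begin{proof}
For $A$ disjoint from $O_0$, the Mecke formula gives
\begin{equation}\label{eq:mecke}
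\int_Ah\,d\nu=\E\Big[\sum_{v\in Q\cap A}\big(g(Q\setminus\{v\})-g(Q)\big)\,\Big|\,Q\cap O_0\Big].
\end{equation}

\noindent\textbf{The systole.}
Joining the sample points nearest to the integer points of a coordinate circle shows that $\E\Sigma_\alpha\le CL$. By \eqref{eq:mecke} and Lemma~\ref{le:geometry}(ii), $\int_Sh\,d\nu\le CL/s$. The function $h$ is constant by translation invariance. Hence $H\le CL^{2-d}/s^2$, which proves (i).

\medskip\noindent\textbf{Flows.}
Now let $T=D_\alpha(x,y)$. For $z_0\in S'$, put $t=\operatorname{dist}(z_0,\{x,y\})/(4\sqrt d)$, so that $cr\le t\le L/8$. Let $A$ and $2A$ be the balls about $z_0$ of radii $t$ and $2t$. The ball $2A$ is disjoint from $O_0$. The set $S'$ is covered by $O(\log L)$ balls $A$ of this kind, so it is enough to bound $\E\int_Ah^2\,d\nu$.

Take coordinates centred at $z_0$. Let $\sigma$ be a fixed smooth cutoff which equals $1$ on the ball of radius $3/2$ and is supported in the ball of radius $2$. For $v\in\R^d$, define the vector field
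\[
\mathbf u^v_i(z)=\frac1{f(z/L)}\sum_{j=1}^d\partial_j\Big(\sigma(z/t)\,\frac{v_iz_j-z_iv_j}{d-1}\Big).
\]
By antisymmetry, $f(\cdot/L)\,\mathbf u^v$ has zero divergence. So the time-one map $\Phi^v$ of $\mathbf u^v$ preserves $\nu$. It fixes every point outside $2A$, and $\lambda\mapsto\Phi^{\lambda v}$ is a flow. We have $|\nabla^j\mathbf u^v|\le C|v|t^{-j}$ for $j\le2$, and $\mathbf u^v(z)=v/f(z/L)$ for $|z|\le3t/2$. Consequently
\begin{equation}\label{eq:bilip}
\partial_v\Phi^v(z)=f(z/L)^{-1}\mathrm{Id}+O(|v|/t)\qquad(z\in A,\ |v|\le ct).
\end{equation}

\noindent\textbf{Stability of $g$ under the flows.}
Fix a unit vector $e$. For distinct $p,q$, the vector $a(\lambda)=\Phi^{\lambda e}p-\Phi^{\lambda e}q$ satisfies $|a'|\le C|a|/t$ and $|a''|\le C|a|/t^2$. Thus lengths change by a bounded factor for $0\le\lambda\le t$, and $(|a|^\alpha)''\le C|a|^\alpha/t^2$.

Let $\omega\in\cG$, and consider a path which is optimal for $\Phi^{\lambda e}\omega$ at some $\lambda\in[0,t]$. By \eqref{eq:localcost}, its edges touching $2A$ cost at most $\Lambda^Ct$ at that time, and hence at all times in $[0,t]$. Its other edges do not move. So its cost has second derivative at most $\Lambda^{C_1}/t$ on $[0,t]$, for some constant $C_1$. Taking the minimum over these paths, we see that
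\[
\lambda\longmapsto T(\Phi^{\lambda e}\omega)-\Lambda^{C_1}\lambda^2/t
\]
is concave on $[0,t]$.

Put $\ell=\min\{t,(st/\Lambda^{C_1})^{1/2}\}$. On $[0,\ell]$, the function $T(\Phi^{\lambda e}\omega)$ is the sum of a concave function and an increasing function of variation at most $s$. It is therefore non-decreasing up to some time, and has upward variation at most $s$ afterwards. Since $\varphi'\le1/s$, the total variation of $g(\Phi^{\lambda e}\omega)$ on $[0,\ell]$ is at most $2\pi+2$.

The process $\lambda\mapsto g(\Phi^{\lambda e}Q)$ is stationary and bounded. Summing its increments over $\lfloor\ell/|v|\rfloor$ consecutive intervals, we obtain
\begin{equation}\label{eq:stable}
\E\big(g(\Phi^vQ)-g(Q)\big)^2\le C|v|/\ell+C\,\P(Q\notin\cG)\qquad(|v|\le\ell).
\end{equation}

\noindent\textbf{Smoothing the kernel.}
A bounded function $Y$ of a Poisson process satisfies
\[
\int\big(\E[Y(Q\cup\{z\})-Y(Q)]\big)^2\nu(dz)\le\Var Y,
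\]
because the left side is the first term of its chaos expansion \cite[Chapter 18]{LP17}. Given $Q\cap O_0$, the kernel associated with $g\circ\Phi^v$ is $h\circ\Phi^v$. So the right side of \eqref{eq:stable} also bounds $\E\int_A(h\circ\Phi^v-h)^2d\nu$.

Let $1\le w\le c\ell$, and let $h_w$ be the average of $h\circ\Phi^v$ over $|v|\le w$. By \eqref{eq:mecke}, Lemma~\ref{le:geometry}(ii) and \eqref{eq:localcost}, the integral of $h$ over a ball of radius $w'\ge1$ inside $2A$ is at most $\Lambda^Cw'/s+\mathfrak e$. Here $\mathfrak e=\pi\,\E[|Q|\one\{Q\notin\cG\}\mid Q\cap O_0]$ has negligible second moment.

By \eqref{eq:bilip}, for $z\in A$ the value $h_w(z)$ is at most $Cw^{-d}$ times the integral of $h$ over the ball of radius $Cw$ about $z$. Also $\int_Ah_w\,d\nu\le\int_{2A}h\,d\nu$. We bound $\int_Ah_w^2\,d\nu$ by the product of the supremum and the integral. Up to a negligible term, this gives
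\begin{equation}\label{eq:Hbound}
\E\int_Ah^2\,d\nu\le2\E\int_A(h-h_w)^2d\nu+2\E\int_Ah_w^2\,d\nu\le\frac{Cw}{\ell}+\Lambda^C\frac{t\,w^{1-d}}{s^2}.
\end{equation}

\noindent\textbf{Choice of $w$.}
Let $\mathfrak b=t\ell^{1-d}/s^2$. Then
\[
\mathfrak b\le t^{2-d}s^{-2}+\Lambda^Ct^{(3-d)/2}s^{-(d+3)/2}.
\]
If $d\ge4$, this is at most $\Lambda^Cr^{-1/2}$. If $s\ge L^{\chi_d+\eps}$, it is at most $\Lambda^CL^{-2\eps}$. In either case there is $\zeta'>0$ such that $\mathfrak b\le L^{-\zeta'}$ and $\ell\ge L^{\zeta'}$. With $w=\ell L^{-\zeta'/d}$, the right side of \eqref{eq:Hbound} is at most $\Lambda^CL^{-\zeta'/d}$. This proves (ii).
\end{proof}

\section{Final step: Proofs of the main results}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{th:systole}]
Take $\alpha=\alpha_1$ and $\cI=\{\alpha_2,\dots,\alpha_k\}$. Let $(s,s_L)=(N^{-1},N^{-1/2})$ if $d\ge3$, and $(s,s_L)=(L^{1/80},L^{1/40})$ if $d=2$. By Theorem~\ref{th:criterion} and Proposition~\ref{prop:first}, $\Var(\E[g\mid\cV])\to0$ uniformly in $u$.

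The variables $\one\{T\le u\}$ and $\frac12-g/\pi$ differ by at most $s/s_L$ unless $|T-u|\le s_L$. By Lemma~\ref{le:anti},
\[
\sup_u\Var\big(\P(\Sigma_{\alpha_1}\le u\mid\cV)\big)\longrightarrow0.
\]
The other systoles are $\cV$-measurable by \eqref{eq:measurable}. So the first event factors out of the joint probability, with an error that vanishes uniformly. Induction on $k$ proves the Poisson statement.

For the second statement, let $Q_m$ be the first $m$ points of an i.i.d.\ uniform sequence, and realize $Q$ by taking $m$ Poisson with mean $n=L^d$. For $m\ge n/2$ we have $\E T(Q_m)\le CL$, as for $Q$. Exchangeability and Lemma~\ref{le:geometry}(ii) then give $\E[T(Q_{m-1})-T(Q_m)]\le CL/n$. Since $T$ is monotone and at most $L^\alpha$, it follows that
\[
\E|T(Q)-T(Q_n)|\le CL^{1-d/2}=o(s_L).
\]
By Lemma~\ref{le:anti}, the events $\{T(Q)\le u\}$ and $\{T(Q_n)\le u\}$ differ with vanishing probability, uniformly in $u$. This holds for each exponent, and the statement follows.
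\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:distance}]
Let $\psi_s(t)=\psi(t/s)$, let $Z$ be a standard Cauchy variable, and put
\[
\tilde\psi(t)=\E\,\psi_s\Big(t+\frac sNZ\Big)=\text{const}+\frac1\pi\int\arctan\frac{t-u}{s/N}\,d\psi_s(u).
\]
Then $|\tilde\psi-\psi_s|\le\E\min\{1,|Z|/N\}\le CN^{-1}\log N$, and the measure $d\psi_s$ has mass at most one. It is therefore enough to treat the functions $g$ with scale $s/N$, uniformly in $u$. By \eqref{eq:measurable} we have $\mathcal D\vee\cO\subset\cV$, so we may also replace $\mathcal D$ in (a), and $\mathcal D\vee\cO$ in (b), by $\cV$.

For (b), take $r=L^\eps$ and combine Theorem~\ref{th:criterion} with Proposition~\ref{prop:first}(ii).

For (a), take $r=L^{\eps/(4\alpha)}$. The same two results apply, because $s/N\ge L^{\chi_d+\eps/2}$. It remains to bound $\Var(\E[g\mid\cO])$. On $\cG$, apply Lemma~\ref{le:geometry}(iii) first to the part of $O$ near $x$ and then to the rest. The relevant edges have length at most $Cr$, so $T(Q\setminus O)-T(Q)\le Cr^\alpha$. As $g(Q\setminus O)$ is independent of $\cO$,
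\[
\Var(\E[g\mid\cO])\le\E\big(g(Q)-g(Q\setminus O)\big)^2\le CL^{-\eps/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limits}]
Let $(Y_i)$ be the limit, and let $\psi_1,\dots,\psi_k$ be as in Theorem~\ref{th:distance}. This class of functions is invariant under translations, so the centrings play no role. Part (a) and induction give $\E\prod_i\psi_i(Y_i)=\prod_i\E\psi_i(Y_i)$. Finite linear combinations of such functions approximate the indicator of any half-line boundedly and pointwise. Hence the $Y_i$ are independent.
\end{proof}

\appendix
\section{Proofs of auxiliary results}\label{app}

\subsection{Proofs of Lemmas \ref{le:geometry} and \ref{le:entropy}}

\begin{proof}[Proof of Lemma~\ref{le:geometry}]
(i) Choose $\theta$ with $2(1/2+\theta)^\alpha\le1-\theta$. The lens is open and convex, and $p$ lies in its closure. So it contains the image of the midpoint ball under any contraction towards $p$.

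(ii) Deleting a point off the path does not change $T$. A vertex with adjacent edges of lengths $a,a'$ can be bypassed at cost at most $2^{\alpha-1}(a^\alpha+a'^\alpha)$, and each edge is counted at most twice. If the optimal loop has a single vertex, then $T$ already has its largest value $L^\alpha$.

(iii) For the distance, join the first and last points of $\omega\cap A$ on $\Gamma$ by a segment in the ball. For the systole, cut $\Gamma$ into arcs at its successive visits to $A$, and close each arc by a segment in the ball. The homology classes of these loops add up to that of $\Gamma$, so one of them is non-contractible. In both cases we obtain the required path. To get the last bound, bypass its one or two points of $\omega\cap A$ by a single edge, whose length is at most $2R+2\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:entropy}]
We use two standard facts \cite[Chapter 5]{BGL14}. The first is Rothaus' inequality, $\Ent(Y^2)\le\Ent((Y-\E Y)^2)+2\Var Y$. The second is that a product of probability measures on unit cubes, with densities between two fixed positive constants, satisfies $\Ent(Y^2)\le C\,\E|\nabla Y|^2$ with $C$ independent of the number of factors.

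Let $Y_0=Y-\E Y$. The formula $\Ent X=\sup\{\E[XG]:\E e^G\le1\}$ shows that $\Ent X\le\Ent X'+(\log2)\E X'$ whenever $0\le X\le X'$. Apply this with $X=\E[Y_0\mid\mathcal A]^2$ and $X'=\E[Y_0^2\mid\mathcal A]$. Together with the inequalities of Rothaus and Jensen, it gives
\[
\Ent\big(\E[Y\mid\mathcal A]^2\big)\le\Ent(Y_0^2)+3\,\E Y_0^2.
\]
Let $n=n(B)$ and $p_j=\P(n=j)$. We have $\E[Y_0^2\mid n=j]\le\E Y_0^2/p_j$ and $\log(1/p_j)\le C(1+j)^2$. Hence
\[
\Ent(Y_0^2)=\E\Ent(Y_0^2\mid n)+\Ent\big(\E[Y_0^2\mid n]\big)\le C\,\E\sum_v|\nabla_vY|^2+C\,\E\big[(1+n)^2Y_0^2\big].
\]
Finally, $(\E Y-Y(\emptyset))^2\le\E(Y-Y(\emptyset))^2$, so $\E[(1+n)^2Y_0^2]\le C\cE_B(Y)$.
\end{proof}

\subsection{Proof of Lemma \ref{le:anti}: small intervals}
Write $T=\Sigma_\alpha$, and fix $p\in(0,1)$. We show that there is $s>0$ with $\sup_u\P(|T-u|\le s)\le p$ for all large $L$. Constants may now depend on $p$.

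\medskip\noindent\textbf{The loop has many movable vertices.}
Consider paths $(q_0,\dots,q_j)$ in $\tilde Q$ with $q_0\in[0,L)^d$ and distinct projections to $S$. Write $e_i=q_i-q_{i-1}$. By the Mecke formula, the expected sum of a function of $(e_1,\dots,e_j)$ over these paths is $L^d$ times its Lebesgue integral. Let $k$ be the number of vertices of an optimal loop. Removing one edge leaves such a path, with $j=k-1$.

Choose $a$ with $\int\exp(-a|z|^\alpha)\,dz\le\exp(-2)$. Then $\E\exp(k-aT)\le CL^d$. Since $\E T\le CL$, Jensen's inequality gives $\E k\le CL$. Thus $\max\{T,k\}\le C_2L$ with probability at least $1-p/8$. On this event $k\ge c_2L$, because $L\le k^{1-1/\alpha}T^{1/\alpha}$.

Let $G(z)=\alpha|z|^{\alpha-2}z$. The gradient of the cost at $q_i$ is $G(e_i)-G(e_{i+1})$. For a large $R$, let $m$ be the number of interior vertices at which its norm exceeds $1/R$. As $R\to\infty$,
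\[
\eps_R:=\sup_{z'}\int\exp\big(-|z|^\alpha-R\,\one\{|G(z)-G(z')|>1/R\}\big)\,dz\longrightarrow0.
\]
The expected sum of $\exp(-\text{cost}-Rm)$ over paths with $j$ edges is at most $CL^d\eps_R^{j-1}$. Hence
\[
\P(T\le C_2L,\ m\le L/R)\le CL^d\exp\big((C_2+1)L\big)\sum_{j\ge c_2L-1}\eps_R^{j-1},
\]
which tends to zero for a fixed large $R$. If $T\le C_2L$, at most $L/(4R)$ edges are longer than a constant $C_3$. So on an event $\mathcal A$ of probability at least $1-p/4$, the loop has at most $C_2L$ vertices, and at least $L/(2R)$ of them have gradient exceeding $1/R$ and adjacent edges of length at most $C_3$. Call these vertices movable.

\medskip\noindent\textbf{A perturbation preserving the law.}
For small $t>0$, select each point of $Q$ independently with probability $1/L$, and move it by an independent uniform vector in the ball of radius $t$. The new systole $T'$ has the law of $T$. Evaluating the old loop in the new configuration gives $\E(T'-T)_+\le Ct\,\E(k+T)/L\le Ct$. Hence $\E|T'-T|\le Ct$.

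On $\mathcal A$, with conditional probability at least $c$, exactly one vertex of the loop is selected and it is movable. The function $G$ is uniformly continuous on bounded sets. So there are $c_3,t_0>0$ such that
\[
\P(T'\le T-c_3t\mid Q)\ge c_3\qquad\text{on $\mathcal A$, for all }t\le t_0.
\]
By Markov's inequality, there is $C_4$ with $\P(|T'-T|>C_4t)\le c_3p/4$. If $\P(|T-u|\le s)>p$, it follows that
\[
\P\big(T\in[u-s-C_4t,\ u+s-c_3t]\big)\ge c_3p/2\qquad\text{for all }t\le t_0.
\]
For $s$ small enough, a geometric sequence of values of $t$ gives more than $2/(c_3p)$ disjoint intervals of this form. This is a contradiction. \qed

\subsection{Proof of Lemma \ref{le:anti}: the plane}
Let $d=2$. Following the idea of Newman and Piza \cite{NP95}, we first confine the optimal loop to a strip and then perturb the sample.

\medskip\noindent\textbf{Confinement.}
We use the following result of Howard and Newman \cite[Section 2]{HN01}. For a unit Poisson process in $\R^2$, there is $\mu>0$ such that the passage time between the sample points nearest to two given points at distance $\ell$ lies within $\ell^{2/3}$ of $\mu\ell$, except with probability at most $C\exp(-\ell^c)$.

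Take a union bound over integer points, and use the absence of empty balls of radius $\Lambda$. With probability tending to one, all pairs $p,q$ of sample points in a disc of radius $L$ then have passage time
\begin{equation}\label{eq:HN}
\mu|p-q|+O(L^{2/3}).
\end{equation}
In a disc of radius $L/3$, the process $\tilde Q$ can be coupled to agree with a planar Poisson process. If $|p-q|\le L/20$, then \eqref{eq:HN} and the bound $C\Lambda$ on edges show that optimal paths from $p$ to $q$ in either process stay within $L/8$ of $p$. A bounded number of discs therefore suffices to transfer \eqref{eq:HN} to all $p,q\in\tilde Q$ with $|p-q|\le L/20$.

It follows that $T\le\mu L+O(L^{2/3})$. Cut an optimal loop each time it has moved a distance $L/50$ from the previous cut, and also at an arbitrary vertex $v$. By \eqref{eq:HN}, the number of pieces is bounded, and the inscribed polygon has length at most $L+O(L^{2/3})$. Its ends differ by a non-zero vector of $L\Z^2$. This vector must be parallel to an axis and have length $L$, and $v$ must be within $O(L^{5/6})$ of the line through the ends.

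Let $w=L/\lfloor L^{1/7}\rfloor$. Consider the horizontal and vertical strips of width $2w$ whose offsets are multiples of $w$. We have shown that, with probability tending to one, an optimal loop lies in one of them. The strips can be divided into six families, each made of disjoint strips.

\medskip\noindent\textbf{Sprinkling.}
Add an independent Poisson process of intensity $t=L^{-19/20}$, and let $T'$ be the new systole. By scaling, the confinement holds for the enlarged process too. Let $p_i$ be the probability that the points of $Q$ in the $i$th strip carry a non-contractible loop of cost at most $u$, and let $p_i'$ be the same probability for the enlarged process.

A strip has area $a=2wL\asymp L^{13/7}$. On it, the likelihood ratio of the two processes is $(1+t)^n\exp(-ta)\le\exp(t(n-a))$, where $n$ is the number of points. For the enlarged process, $n-a\le L^{0.935}$ except with negligible probability. Hence $p_i'\le(1+L^{-1/100})p_i+L^{-2}$. With $P=\sum_ip_i$, we obtain
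\[
\P(T'\le u<T)\le o(1)+\sum_i(p_i'-p_i)\le o(1)+L^{-1/100}P.
\]
Independence of disjoint strips also gives $\P(T>u)\le\exp(-P/6)$. Taking the smaller of the two bounds shows that $\sup_u\P(T'\le u<T)\to0$.

On $\cG$, an optimal loop has at least $cL/\Lambda^2$ long edges. By (G1) and (G2), at least $L/\Lambda^C$ of the balls of radius $\theta\rho_0$ about their midpoints can be chosen disjoint. Each such ball receives a new point with probability at least $ct$, and this lowers the cost by at least $\theta\rho_0^\alpha$. Thus $T'\le T-L^{1/30}$ with probability tending to one. We conclude that $\sup_u\P(u<T\le u+L^{1/30})\to0$, which proves the lemma. \qed

\section{Statement of AI use}
This manuscript, including its proofs, was produced by an AI system (Claude).

\end{document}
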